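# Renegotiating with GenAI: Tight Bounds for Raises and Replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative AI (GenAI) can make every worker more productive and still destroy a team's incentives. Taitler and Ben-Porat showed that when workers' shares are fixed, an arbitrarily weak GenAI can make effort collapse. We determine how much of this harm remains when the manager can reset the shares and replace workers. As in their model, the shared benefit is a multilinear polynomial with nonnegative coefficients, and workers play the greatest equilibrium. Let its degree be at most a fixed $d$, normalize output without GenAI to at most one, and let GenAI add at most $\varepsilon$ to each contribution. Over all team sizes, the worst-case additive loss in the manager's optimal utility is $\Theta(\sqrt\varepsilon)$ for $d\le4$, $\Theta(\sqrt{\varepsilon\log(1/\varepsilon)})$ for $d=5$, and $\Theta(\varepsilon^{\beta_d})$ for $d\ge6$. The exponent $\beta_d<1/2$ is explicit and asymptotic to $\mathrm e/d$. An efficient algorithm attains the upper bound without knowing the workers' costs. Finally, for $d\ge2$, a manager who inherits an arbitrary contract and can only give raises has worst-case loss $(1+o(1))\frac{d-1}{\mathrm e\ln(1/\varepsilon)}$.

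## 1 Introduction

GenAI lets a worker produce acceptable output with little effort. This can lower the return to working hard, even though output is higher at every effort level. In a team, the effect spreads. When one worker does less, the work of her collaborators is worth less, so they do less as well.

Taitler and Ben-Porat [1] model this with a manager who selects a team and replaces the remaining workers by GenAI. Each selected worker receives a fixed share of the output. They show that a negligible GenAI can eliminate a worker's effort, and that excluding a worker of negligible value can start a cascade. The first question they leave open is what can be achieved by varying the shares.

This question decides whether the collapse comes from the technology or from rigid pay. For a single worker, a small raise repairs a small change in incentives. For a large team the answer is not clear. A worker whose effort is too expensive to restore may be essential to several colleagues, each of whom is essential to several more. How much can GenAI cost a manager who responds optimally? Whom should the manager replace, and who should get a raise?

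**Our contribution.** We answer these questions in the model of [1], with shares chosen by the manager. The governing parameter is the degree $d$ of the shared benefit, that is, the largest number of workers who jointly produce one of its terms. Normalize output without GenAI to at most one, and suppose GenAI adds at most $\varepsilon$ to each contribution. The table gives the worst-case additive loss in the manager's utility over all team sizes, for fixed $d$ and $\varepsilon\to0$.

| The manager may | Worst-case loss | Reference |
|---|---|---|
| reselect the team at fixed shares | $\Theta(1)$ | [1] |
| raise shares but cut none, $d\ge2$ | $(1+o(1))\frac{d-1}{\mathrm e\ln(1/\varepsilon)}$ | Theorem 5.1 |
| reset shares and replace, $d\le4$ | $\Theta(\sqrt\varepsilon)$ | Theorem 3.1 |
| reset shares and replace, $d=5$ | $\Theta(\sqrt{\varepsilon\ln(1/\varepsilon)})$ | Theorem 3.1 |
| reset shares and replace, $d\ge6$ | $\Theta(\varepsilon^{\beta_d})$ | Theorem 3.1 |

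Here $\beta_d$ solves $\beta(1-\beta)^{(1-\beta)/\beta}=1/(d-1)$. For example, $\beta_6\approx0.42$ and $\beta_{12}\approx0.22$.

The last three rows are our main result. Up to degree four, a team of any size is as robust as a single worker, up to a constant factor. From degree five on, cascades make some teams more fragile, whatever shares the manager offers. The upper bounds depend only on how much GenAI *substitutes* for effort, so they also cover tools that augment effort by any amount.

The proof gives two further results. The first is a repair algorithm that needs neither the workers' costs nor the original optimal contract (Theorem 4.3). The second limits the pay of low-value workers. Under an optimal contract with positive utility, a group whose marginal values sum to a fraction $D$ of the output receives a share of at most $30D^{\beta_d}$. For $d\ge5$ this exponent is tight (Theorem 4.2).

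### 1.1 Related Work

The model, the solution concept, and the use of value-to-share ratios come from [1]. Cheng, Dogan and Yildirim [2] study whom to replace by AI in sequential teams with peer monitoring. Aouad, Lykouris and Zhong [3] and Yin, Su and Li [4] study how AI assistance lowers individual effort. Immorlica and Talgam-Cohen [5] survey incentives in human–AI work.

With chosen shares, the model is a team contracting problem [6, 7, 8]. Work on supermodular rewards has addressed computation [9, 10] and robustness to the equilibrium concept [11]. Deo-Campo Vuong et al. [9] are closest in technique. For graph rewards with equal costs, they show that deleting low-degree agents from an optimal team leaves a near-optimal team. Greedy peeling itself is classical [12, 13], and our cascades resemble contagion in networks [14].

For a single agent, Dütting, Roughgarden and Talgam-Cohen [15] turn approximate incentives into exact ones at a square-root cost by slightly increasing the agent's stake. Our Lemma C.2 adapts their argument, and we do not regard the rate for $d=1$ as new. Robust contract theory allows agents to have arbitrary unknown actions [16, 17, 18]. Its guarantees do not approach the original optimum as the new actions approach the old ones. Alonso Alvarez, Bayraktar and Ekren [19] prove stability of optimal contracts under changes in the interaction function in a different model. We are not aware of an earlier bound for multilinear teams with arbitrary costs that vanishes with $\varepsilon$ uniformly in the team size.

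## 2 Model

A game consists of a manager, called Principal, and players $\mathcal N=\{1,\dots,N\}$. We compare the game without GenAI ($g=0$) to the game in which everyone uses it ($g=1$).

**Costs and contributions.** Player $i$ chooses an effort $e_i\in[0,1]$ at cost $c_i(e_i)$, where $c_i$ is continuous and strictly increasing. Her contribution $s_i(e_i,g)\ge0$ is continuous in $e_i$ and nondecreasing in both arguments.

**Shared benefit.** The team produces
$$F(s)=\sum_{X\subseteq\mathcal N}\gamma_X\prod_{i\in X}s_i,\qquad\gamma_X\ge0 .$$
The game has *degree at most $d$* if $\gamma_X=0$ whenever $|X|>d$. We choose units so that $s_i(1,0)\le1$ for all $i$ and $F(\mathbf 1)\le1$.

**Contracts and utilities.** A *contract* is a vector of shares $\theta\ge0$ with $\sum_i\theta_i\le1$. Player $i$'s utility is $\theta_iF(s)-c_i(e_i)$. A player with share zero exerts no effort and contributes $s_i(0,g)$. For $g=1$ this is exactly replacement by GenAI as defined in [1], so a contract also selects a coalition.

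As in [1], the players play the greatest pure Nash equilibrium, called the *dominant equilibrium*. Let $f_g(\theta)$ be its shared benefit. Principal's utility and its optimum are
$$W_g(\theta)=\Big(1-\sum_i\theta_i\Big)f_g(\theta),\qquad \mathrm{OPT}_g=\sup_\theta W_g(\theta).$$

### 2.1 Measuring GenAI

GenAI is *$\varepsilon$-weak* if $s_i(e,1)-s_i(e,0)\le\varepsilon$ for all $i$ and $e$. This is the notion used in [1].

Our upper bounds need less. A game of degree at most $d$ has *substitution level at most $\varepsilon$* if there are $\varepsilon_1,\dots,\varepsilon_N\ge0$ with
$$s_i(e',1)-s_i(e,1)\ \ge\ s_i(e',0)-s_i(e,0)-\varepsilon_i\quad\text{for all } e\le e',\qquad \sum_i\varepsilon_i\,\partial_iF(\mathbf 1)\le d\varepsilon .\tag{1}$$
That is, GenAI lowers player $i$'s return to extra effort by at most $\varepsilon_i$. An $\varepsilon$-weak GenAI satisfies (1) with $\varepsilon_i=\varepsilon$, since $\sum_i\partial_iF(\mathbf 1)\le d$. Condition (1) also allows arbitrarily strong augmentation, and strong substitution on a small part of the work.

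### 2.2 Example

**Example 2.1.** Take one player with $F(s)=s$, $s(e,0)=e$ and $c(e)=e/2$. The share $1/2$ is optimal, and $\mathrm{OPT}_0=1/2$.

If $s(e,1)=\varepsilon+(1-\varepsilon)e$, the player stops working at this share. Principal then gets at most $\varepsilon$, whether or not she is replaced. This is the collapse found in [1], and here a raise of order $\varepsilon$ undoes it.

A different GenAI is more expensive. For $0<h\le1/32$, let
$$Y_h(e)=e+h\min\Big\{\frac{he}{1-h},\,1-e\Big\}.$$
This function is increasing, with $Y_h(0)=0$, $Y_h(1)=1$ and $0\le Y_h(e)-e\le h^2$. Its left slope at $e>0$ satisfies
$$\begin{aligned}&\text{slope}\le1+2h^2\ \text{ and }\ Y_h(e)\le1-h/2&&\text{if } e\le1-h,\\ &\text{slope}=1-h&&\text{if } e>1-h.\end{aligned}\tag{2}$$
Let $s(e,1)=Y_h(e)$ with $h=\sqrt\varepsilon$. Effort above $1-h$ requires $\theta\ge(1+h)/2$. Effort in $(0,1-h]$ requires $\theta\ge1/2-h^2$ and yields at most $1-h/2$. Zero effort yields nothing. Hence $\mathrm{OPT}_1\le1/2-\sqrt\varepsilon/8$.

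### 2.3 Further notation

For a vector $v$ and a set $K$, write $v(K)=\sum_{i\in K}v_i$. Euler's number is $\mathrm e$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $d$.

Since $F$ is affine in $s_i$, player $i$ maximizes $p\,s_i(e,g)-c_i(e)$ at the *price* $p=\theta_i\partial_iF(s)$. Let $E_i^g(p)$ be the largest maximizer, and let $S_i^g(p)=s_i(E_i^g(p),g)$. We use the following standard facts about supermodular games [20].

**Lemma 2.2.** *Each $S_i^g$ is nondecreasing. The dominant equilibrium exists, and its contributions $x$ satisfy $x_i=S_i^g(\theta_i\partial_iF(x))$. If $z\ge0$ and $z_i\le S_i^g(\theta_i\partial_iF(z))$ for all $i$, then $f_g(\theta)\ge F(z)$.*

## 3 GenAI's Effect Under Optimal Shares

In this section we state the main theorem. For $u>0$, define
$$\kappa(u)=\max_{0\le y\le1}y(1-y^u)=u(1+u)^{-1-1/u}.$$
This function increases continuously from $0$ to $1$, and $\kappa(1)=1/4$. For $d\ge5$, define $u_d\in(0,1]$ and $\beta_d$ by
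$$(d-1)\,\kappa(u_d)=1,\qquad\beta_d=\frac{u_d}{1+u_d}.\tag{3}$$
This agrees with the equation in the introduction. We have $\beta_5=1/2$, $\beta_d<1/2$ for $d\ge6$, and $d\beta_d\to\mathrm e$. For $d\le4$ we use the auxiliary values $u_d=5/4$ and $\beta_d=5/9$, which satisfy $(d-1)\kappa(u_d)\le7/8$.

For $\varepsilon\in(0,1]$, let
$$\varphi_d(\varepsilon)=\begin{cases}\sqrt\varepsilon&d\le4,\\ \sqrt{\varepsilon\ln(\mathrm e/\varepsilon)}&d=5,\\ \varepsilon^{\beta_d}&d\ge6.\end{cases}$$

**Theorem 3.1.** *For every $d\ge1$ there are constants $C_d,C_d'>0$ with the following properties.*

*(a) Every game of degree at most $d$ and substitution level at most $\varepsilon\in(0,1]$ satisfies*
$$\mathrm{OPT}_1\ge\mathrm{OPT}_0-C_d\,\varphi_d(\varepsilon).$$

*(b) For every sufficiently small $\varepsilon>0$, some game of degree at most $d$ with an $\varepsilon$-weak GenAI satisfies*
$$\mathrm{OPT}_1\le\mathrm{OPT}_0-C'_d\,\varphi_d(\varepsilon).$$

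**Proof sketch.** Part (a) is the subject of Section 4. For part (b), arrange the players in a tree. Each player does one task with her parent and siblings, and a second task, worth $u$ times as much, with her $d-1$ children.

If her first task fails, Principal has two options. One is to increase her share by a factor of $1+1/u$. The other is to replace her, which saves her share but passes the problem to her children. The options cost the same when the total share of a level grows by a factor of $1+u$ per level. Meanwhile the output of a level grows by a factor of $(d-1)u$, which equals $(1+u)^{1/\beta_d}$ at $u=u_d$.

A top level that produces $\varepsilon$ can therefore hold a share of order $\varepsilon^{\beta_d}$, and disrupting it costs that much. For $d\ge6$ this exceeds the single-player loss $\sqrt\varepsilon$. For $d=5$ the two are equal, and spreading the disruption over order $\ln(1/\varepsilon)$ levels gains the extra factor. The full proof is in Appendix B.

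## 4 Finding the New Contract

In this section we turn any contract for the game without GenAI into an almost equally good contract for the game with GenAI.

### 4.1 Peeling by value-to-share ratio

A *plan* is a contract $\theta$ and a vector $x\in[0,1]^N$ with $F(x)>0$, such that for each player $i$:

- if $\theta_i=0$, then $x_i\le s_i(0,0)$;
- if $\theta_i>0$, then $p_i:=\theta_i\partial_iF(x)>0$ and $x_i=S_i^0(p_i)>0$.

Its coalition is $\mathcal C=\{i:\theta_i>0\}$ and its *value* is $(1-\theta(\mathcal N))F(x)$. By Lemma 2.2, the value is at most $W_0(\theta)$. Conversely, a contract with $f_0(\theta)>0$ *induces* a plan of value at least $W_0(\theta)$. To obtain it, take the equilibrium contributions $x$ and set $\theta_i=0$ whenever $p_ix_i=0$.

Given a plan, let $w_X=\gamma_X\prod_{i\in X}x_i/F(x)$. These weights sum to one. We call the sets $X$ with $w_X>0$ *tasks*. For $K\subseteq\mathcal C$ and $i\in\mathcal C$, define
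$$D_i=\sum_{X\ni i}w_X,\qquad R_i(K)=\sum_{X\ni i,\ X\cap K=\emptyset}w_X,\qquad V(K)=\sum_{X\cap K\ne\emptyset}w_X .$$
Thus $D_i$ is player $i$'s marginal value as a fraction of output. If $K$ stops contributing, this value drops to $R_i(K)$ and the fraction $V(K)$ of output is lost.

Suppose $R_i(K)>0$ for all $i\in\mathcal C\setminus K$. To *remove* $K$, set $x_i=\theta_i=0$ on $K$, and multiply each other share in $\mathcal C$ by $D_i/R_i(K)$. The total increase in these shares and the net cost of the removal are
$$B(K)=\sum_{i\in\mathcal C\setminus K}\theta_i\Big(\frac{D_i}{R_i(K)}-1\Big),\qquad\Delta(K)=V(K)+B(K)-\theta(K).$$

*Peeling from $K_0\subseteq\mathcal C$* repeatedly selects the player with the lowest value-to-share ratio. Formally, $i_n$ maximizes $\theta_i/R_i(K_{n-1})$ over $\mathcal C\setminus K_{n-1}$, the maximum is $\rho_n\in(0,\infty]$, and $K_n=K_{n-1}\cup\{i_n\}$. Set $\lambda_{i_n}=\min_{m\le n}\rho_m$, and $\lambda_i=\infty$ for $i\in K_0$. For $0<\lambda<\infty$, let
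$$K(\lambda)=\{i\in\mathcal C:\lambda_i>\lambda\}.$$
These sets can always be removed (Lemma C.1). A plan is *pruned* if peeling from $\emptyset$ gives $\Delta(K(\lambda))\ge0$ for every $\lambda$.

**Lemma 4.1.** *Removing a set with $\Delta(K)<0$ gives a plan of strictly larger value. If $W_0(\theta)=\mathrm{OPT}_0>0$, then $\theta$ and its equilibrium contributions form a pruned plan.*

### 4.2 The pay of low-value players

It can be optimal to retain a player of almost no value, because others depend on her [1]. The next theorem bounds how much such players can be paid. Pruning tests at most $N$ nonempty sets, yet the conclusion holds for all sets.

**Theorem 4.2.** *In a game of degree at most $d$, every pruned plan satisfies*
$$\theta(K)\le30\,D(K)^{\beta_d}\qquad\text{for all }K\subseteq\mathcal C .$$
*For $d\ge5$, no larger exponent is valid with any constant, even for optimal contracts.*

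The proof averages the inequalities $\Delta(K(\lambda))\ge0$ over a power-law distribution of $\lambda$. Equation (3) is the condition under which the saved shares cover the raises on average.

### 4.3 The algorithm

Given a plan and bounds $\varepsilon_i$ as in (1), let $h_i=\sqrt{\varepsilon_i/x_i}$ for $i\in\mathcal C$, and $h_i=0$ otherwise. For a set $K$ of players whose effort we give up on, define targets $z$ and raises $r$ by
$$z_i=\begin{cases}0&i\in K,\\(1-h_i)x_i&i\notin K,\end{cases}\qquad r_i=\begin{cases}\dfrac{(1+h_i)p_i}{\partial_iF(z)}-\theta_i&i\in\mathcal C\setminus K,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**Algorithm 1 (Replace and Raise).**

*Input:* $F$, a contract $\theta$, its equilibrium contributions $x$ without GenAI, and $\varepsilon,\varepsilon_1,\dots,\varepsilon_N$ satisfying (1).

1. If $F(x)=0$, return $\theta$. Otherwise pass to the induced plan.
2. While peeling from $\emptyset$ gives a set with $\Delta(K(\lambda))<0$, remove it and update the plan.
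3. If $F(x)\le\varepsilon$, return $\theta$. Otherwise let $v=4d^3\varepsilon/F(x)$.
4. Peel from $K_0=\{i:h_i>1/(2d)\}$, and let $K=K(60\,d\,v^{\beta_d-1})$.
5. Compute $r$ by (4). Return $\theta+r$ if it is a contract, and $\theta$ otherwise.

The algorithm does not read the cost or contribution functions. Its number of real arithmetic operations, including powers, is polynomial in $N$ and the number of terms of $F$.

**Theorem 4.3.** *For every $d$ there is $C_d$ such that, in every game of degree at most $d$ and substitution level at most $\varepsilon\in(0,1]$, Algorithm 1 maps any contract $\theta$ to a contract $\theta'$ with*
$$W_1(\theta')\ge W_0(\theta)-C_d\,\varphi_d(\varepsilon).$$
*If $W_0(\theta)=\mathrm{OPT}_0>C_d\varphi_d(\varepsilon)$, then also $\theta'\ge\theta$ and $f_1(\theta')\ge f_0(\theta)-C_d\sqrt\varepsilon$.*

Taking the supremum over $\theta$ proves Theorem 3.1(a). The second assertion says that a Principal who starts from an optimal contract can attain this guarantee without cutting anyone's share, and keeps almost all of the output.

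## 5 The Value of Replacement

If the initial shares were set externally, as in [1], raises alone can be much more expensive. Define
$$\mathrm{Loss}^{\uparrow}_d(\varepsilon)=\sup\Big(W_0(\theta)-\sup_{\theta'\ge\theta}W_1(\theta')\Big).$$
The outer supremum ranges over games of degree at most $d$ with an $\varepsilon$-weak GenAI, and over contracts $\theta$. The inner one ranges over contracts.

**Theorem 5.1.** *For every fixed $d\ge2$, as $\varepsilon\to0$,*
$$\mathrm{Loss}^{\uparrow}_d(\varepsilon)=(1+o(1))\,\frac{d-1}{\mathrm e\,\ln(1/\varepsilon)}.$$
*The upper bound also holds for substitution level at most $\varepsilon$. The lower bound holds even when, without GenAI, the initial coalition is optimal for the given shares.*

To guarantee a loss of at most $\delta$ with raises alone, $\varepsilon$ must therefore be exponentially small in $1/\delta$. Algorithm 1 only replaces players and gives raises, and it needs $\varepsilon$ to be only polynomially small.

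## 6 Discussion and Future Work

For bounded degree, the collapse caused by a negligible GenAI disappears once shares can change. The worst-case loss that remains depends on how many workers must cooperate on one task. It does not grow without bound as the team grows.

Our bounds are additive and worst-case, and they assume the dominant equilibrium. Three questions remain. First, what is the loss if players coordinate on the least equilibrium? Second, our lower bounds for $d\ge5$ use trees with polynomially many players in $1/\varepsilon$. Which natural organizational structures keep the square-root rate at every degree? Third, we use complementarity throughout, and teams in which workers also substitute for each other will need a different argument.

## A Proofs Omitted From Section 2

**Proof of Lemma 2.2.** Let $p<p'$ and $e=E_i^g(p)$. At price $p$, effort $e$ is at least as good as every lower effort. Since $s_i$ is nondecreasing, this remains true at price $p'$. Hence $E_i^g(p')\ge e$, so $E_i^g$ and $S_i^g$ are nondecreasing.

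Each $\partial_iF$ is nondecreasing on nonnegative vectors. The map $T(\mathbf e)_i=E_i^g(\theta_i\partial_iF(s(\mathbf e,g)))$ is therefore monotone on $[0,1]^N$. By Tarski's theorem, it has a greatest fixed point, which dominates every $\mathbf e$ with $\mathbf e\le T(\mathbf e)$. Every fixed point is an equilibrium, and every equilibrium satisfies $\mathbf e\le T(\mathbf e)$. The greatest fixed point is thus the dominant equilibrium.

Given $z$ as in the statement, put $e_i=E_i^g(\theta_i\partial_iF(z))$. Then $s(\mathbf e,g)\ge z$, so $T(\mathbf e)\ge\mathbf e$. The dominant equilibrium therefore has contributions at least $z$. ∎

## B Proofs Omitted From Section 3

Part (a) of Theorem 3.1 follows from Theorem 4.3. For $d\le4$, part (b) is Example 2.1. Let $d\ge5$, and write
$$k=d-1,\qquad u=u_d\le1,\qquad\beta=\beta_d,\qquad q=ku .$$
By (3), $q=(1+u)^{1/\beta}\ge2$.

**Step 1: The tree.** Fix a depth $L\ge1$. Level $1$ consists of $k$ sibling players, and each player at a level $j<L$ has $k$ children. The tasks are as follows.

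- The level-$1$ task consists of the $k$ players at level $1$.
- For $2\le j\le L$, a level-$j$ task consists of a player at level $j-1$ and her children.
- A level-$(L+1)$ task consists of one player at level $L$.

There are $k^j$ players and $k^{j-1}$ tasks at level $j$. A level-$j$ player belongs to an *upper* task at level $j$ and a *lower* task at level $j+1$. Define
$$\omega_j=\tfrac18k^{1-j}q^{j-L-1},\qquad\tau_j=\tfrac\beta{16}k^{-j}(1+u)^{j-L},\qquad G(y)=\tfrac12+\sum_{\text{tasks }X}\omega_{\mathrm{level}(X)}\prod_{i\in X}y_i .$$
Then
$$\omega_{j+1}=u\omega_j,\qquad k\tau_j=(1+u)\tau_{j-1},\qquad G(\mathbf 1)\le\tfrac34,\qquad P:=\sum_{j=1}^Lk^j\tau_j\le\tfrac1{16}.$$
A level-$j$ player has cost $c_i(e)=\tau_j(1+u)\omega_j\,e$.

**Step 2: The GenAI.** Take $h_1,\dots,h_L\in[0,1/32]$, with $h_j=0$ for even $j$, such that
$$\sum_{j=1}^Lq^{j-L-1}h_j^2\le\varepsilon,\qquad\sum_{j=2}^L(1+u)^{j-1}h_j\le\tfrac12.\tag{5}$$
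Whenever $h_j>0$, *mark* one level-$j$ player in each level-$j$ task. Every task then contains at most one marked player.

A marked player at level $j$ has $x_i=\min\{1,\varepsilon/h_j^2\}$, $s_i(e,0)=x_ie$ and $s_i(e,1)=x_iY_{h_j}(e)$. An unmarked player has $x_i=1$ and $s_i(e,g)=e$. This GenAI is $\varepsilon$-weak.

Let $F(s)=G(y)$ with $y_i=s_i/x_i$. The degree is at most $d$. Since $1/x_i\le1+h_j^2/\varepsilon$ for marked players, (5) gives
$$F(\mathbf 1)\le\tfrac34+\sum_{j=1}^Lk^{j-1}(1+u)\omega_j\frac{h_j^2}\varepsilon\le1 .$$
Without GenAI, full effort is an equilibrium under the shares $\tau_j$, because $\partial_iG(\mathbf 1)=(1+u)\omega_j$. Hence $\mathrm{OPT}_0\ge(1-P)G(\mathbf 1)$.

**Step 3: Bounding every contract.**

**Lemma B.1.** *Let $\ell=\frac{\beta}{128k}\sum_{j=1}^L(1+u)^{j-L}h_j$. Then $\mathrm{OPT}_1\le(1-P)G(\mathbf 1)-\ell/2$.*

*Proof.* Fix a contract $\theta$ and any pure equilibrium with GenAI. We have $y\in[0,1]^N$, and $y_i=0$ exactly when $e_i=0$. Call a task *dead* if one of its members has $y_i=0$. Let $a_i$ and $b_i$ be the indicators that $i$'s upper and lower tasks are dead.

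Suppose a level-$j$ player has $e_i>0$, and let $\sigma_i$ be the left slope of $y_i$ in her effort. She does not gain by lowering her effort slightly. Also, each of her dead tasks has another member at zero. Therefore
$$\theta_i\sigma_i\,\partial_iG(y)\ge\tau_j(1+u)\omega_j,\qquad\partial_iG(y)\le\omega_j\big(1-a_i+u(1-b_i)\big).\tag{6}$$
If $a_i=b_i=1$, put $\nu_i=0$. Otherwise $e_i>0$, and we put
$$\nu_i=\frac{\tau_j(1+u)}{1-a_i+u(1-b_i)} .$$
By (2) and (6), unmarked players have $\theta_i\ge\nu_i$, and marked players have $\theta_i\ge(1-2h_j^2)\nu_i$. We always have $\nu_i\le2\tau_j/u$, and $\nu_i\in[\tau_j,2\tau_j]$ when $a_i=0$.

Pair each marked player $i$ with an unmarked sibling $i'$. Let $j$ be their level, $h=h_j$, and $\xi=(\theta_i-\nu_i)+(\theta_{i'}-\nu_{i'})$. Using $4h^2\le h/8$, we distinguish three cases.

- If $a_i=1$, then $\xi\ge-4h^2\tau_j/u\ge-h\tau_j/(8u)$.
- If $a_i=0$ and $e_i>1-h$, then $\sigma_i=1-h$. Thus $\theta_i\ge(1+h)\nu_i$ and $\xi\ge h\tau_j$.
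- If $a_i=0$ and $e_i\le1-h$, then $y_i\le1-h/2$. Since $u\le1$, the bound on $\partial_{i'}G(y)$ in (6) improves by a factor of $1-h/4$. Thus $\theta_{i'}\ge\nu_{i'}+h\tau_j/4$, and $\xi\ge h\tau_j/4-4h^2\tau_j\ge h\tau_j/8$.

In all cases,
$$\xi\ge\frac{h_j\tau_j}8-\frac{h_j\tau_j}{4u}\,a_i.\tag{7}$$

Next, let $\eta_j=\sum_{l=j+1}^L(1+u)^{l-j}h_l$. By (5), $0\le\eta_j\le1/2$. Moreover, $\eta_L=0$ and $\eta_{j-1}=(1+u)(\eta_j+h_j)$. For $(a_i,b_i)=(0,0),(1,0),(0,1),(1,1)$, the difference $\nu_i-\tau_j$ equals $0$, $\tau_j/u$, $u\tau_j$ and $-\tau_j$, respectively. In each case,
$$\nu_i-\tau_j\ge\frac{\tau_j}u\Big((1-\eta_j)a_i-(1+u-\eta_j)b_i\Big).\tag{8}$$

Sum (8) over all players, (7) over all pairs, and $\theta_i-\nu_i\ge0$ over the unpaired players. The left sides total $\theta(\mathcal N)-P$. The constant terms on the right total $\sum_jk^{j-1}h_j\tau_j/8=\ell$. We group the other terms by dead task.

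- A dead level-$1$ task contributes $\frac{\tau_1}u\big(k(1-\eta_1)-h_1/4\big)\ge0$.
- A dead level-$j$ task, $2\le j\le L$, contributes
$$\frac1u\Big(k\tau_j(1-\eta_j)-\tau_{j-1}(1+u-\eta_{j-1})-\frac{h_j\tau_j}4\Big)=\frac{\tau_jh_j}u\Big(k-\frac14\Big)\ge0 .$$
- A dead level-$(L+1)$ task contributes $-\tau_L(1+u)/u=-\omega_{L+1}/2$.

The lost output $Z=G(\mathbf 1)-G(y)$ is at least the total weight of the dead tasks. Hence $\theta(\mathcal N)\ge P+\ell-Z/2$. Since $1/2\le G(y)\le1$ and $P\le1/16$,
$$(1-\theta(\mathcal N))G(y)\le(1-P)(G(\mathbf 1)-Z)+\frac Z2-\frac\ell2\le(1-P)G(\mathbf 1)-\frac\ell2 .\qquad∎$$

**Step 4: Choosing the parameters.** For $d\ge6$, take $L=\lceil\log_q(1/\varepsilon)\rceil$, $h_1=1/32$, and $h_j=0$ for $j\ge2$. Then (5) holds. Since $(1+u)^{1-L}=q^{\beta(1-L)}\ge\varepsilon^\beta$, we get $\ell\ge\beta\varepsilon^\beta/(4096k)$.

For $d=5$, we have $u=1$, $k=q=4$ and $\beta=1/2$. Take $L=\lfloor\log_{16}(1/\varepsilon)\rfloor$, and $h_j=2^{L-j}\sqrt{\varepsilon/L}$ for odd $j$. Then $h_j\le\varepsilon^{1/4}$. The two sums in (5) are at most $\varepsilon/4$ and $\sqrt L\,\varepsilon^{1/4}$, so all requirements hold for small $\varepsilon$. Finally,
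$$\ell=\frac{\lceil L/2\rceil}{1024}\sqrt{\frac\varepsilon L}\ge\frac{\sqrt{\varepsilon L}}{2048}.$$

In both cases $\mathrm{OPT}_0-\mathrm{OPT}_1\ge\ell/2$, which proves Theorem 3.1(b). ∎

## C Proofs Omitted From Section 4

### C.1 Peeling and removal

Fix a plan and a peeling from $K_0$. For a task $X$, let $\lambda_X=\max_{i\in X\cap\mathcal C}\lambda_i$, with $\lambda_X=0$ if $X\cap\mathcal C=\emptyset$. Then $X$ meets $K(\lambda)$ exactly when $\lambda<\lambda_X$. At most $d-1$ members of $X\cap\mathcal C$ have $\lambda_i<\lambda_X$.

**Lemma C.1.** *(a) For $i\in\mathcal C\setminus K(\lambda)$, we have $\theta_i\le\lambda_iR_i(K(\lambda))$. In particular $R_i(K(\lambda))>0$, and*
$$B(K(\lambda))\le\sum_Xw_X\sum_{i\in X\cap\mathcal C}\lambda_i\,\mathbf 1[\lambda_i\le\lambda<\lambda_X]\le(d-1)\lambda V(K(\lambda)).\tag{9}$$

*(b) For every interval $I\subseteq(0,\infty]$,*
$$\theta(\{i\in\mathcal C\setminus K_0:\lambda_i\in I\})\ge\sum_{X\cap K_0=\emptyset,\ \lambda_X\in I}w_X\lambda_X .$$
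*In particular, $\theta(K(\lambda))\ge\lambda\,(V(K(\lambda))-V(K_0))$.*

*Proof.* (a) Let $i=i_n$, and choose $m\le n$ with $\rho_m=\lambda_i\le\lambda$. No player selected at step $m$ or later is in $K(\lambda)$, so $K(\lambda)\subseteq K_{m-1}$. Player $i$ was available at step $m$. Hence
$$\theta_i\le\rho_mR_i(K_{m-1})\le\lambda_iR_i(K(\lambda)).$$
Her term in $B(K(\lambda))$ is therefore at most
$$\lambda_i\big(D_i-R_i(K(\lambda))\big)=\lambda_i\sum_{X\ni i,\ \lambda_X>\lambda}w_X .$$
Summing over $i$ gives (9).

(b) Charge each task that meets $\mathcal C$ and avoids $K_0$ to its first selected member $i_n$. Then $\lambda_X=\lambda_{i_n}\le\rho_n$. The weight charged to $i_n$ is $R_{i_n}(K_{n-1})$, and when it is positive it equals $\theta_{i_n}/\rho_n$. Sum over the players with $\lambda_{i_n}\in I$. ∎

**Proof of Lemma 4.1.** Let $(\theta',x')$ result from the removal. Since $\Delta(K)<0$, we have $V(K)<1$ and $B(K)<\theta(K)$. Thus $F(x')=(1-V(K))F(x)>0$ and $\theta'(\mathcal N)<\theta(\mathcal N)$. For $i\in\mathcal C\setminus K$, we have $\partial_iF(x')/\partial_iF(x)=R_i(K)/D_i$, so her price is unchanged. Hence $(\theta',x')$ is a plan. Its value is
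$$F(x)(1-\theta'(\mathcal N))(1-V(K))\ge F(x)\big(1-\theta'(\mathcal N)-V(K)\big)=F(x)\big(1-\theta(\mathcal N)-\Delta(K)\big),$$
which exceeds the old value.

No plan has value above $\mathrm{OPT}_0$. So for an optimal contract with positive utility, passing to the induced plan changes no share, and that plan is pruned. ∎

### C.2 The pay bound

**Proof of Theorem 4.2.** Write $u=u_d$ and $\beta=\beta_d$, and peel from $\emptyset$. Fix $\Lambda>0$, and put
$$m_X=\min\{\lambda_X,\Lambda\},\qquad\psi=\theta(K(\Lambda))-\Lambda V(K(\Lambda)).$$
Draw $\lambda\in(0,\Lambda)$ with $\Pr[\lambda<y]=(y/\Lambda)^u$. We bound the expectation of each term of $\Delta(K(\lambda))$.

First,
$$\mathbb E\,V(K(\lambda))=\Lambda^{-u}\sum_Xw_Xm_X^u .$$
Second, by (9) and the definition of $\kappa$,
$$\mathbb E\,B(K(\lambda))\le\Lambda^{-u}\sum_Xw_X\sum_{i\in X\cap\mathcal C,\ \lambda_i<m_X}\lambda_i(m_X^u-\lambda_i^u)\le(d-1)\kappa(u)\,\Lambda^{-u}\sum_Xw_Xm_X^{1+u}.$$
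Third, Lemma C.1(b) with $I=(\lambda,\Lambda]$ gives $\theta(K(\lambda))\ge\psi+\sum_Xw_Xm_X\mathbf 1[\lambda<m_X]$. Therefore
$$\mathbb E\,\theta(K(\lambda))\ge\psi+\Lambda^{-u}\sum_Xw_Xm_X^{1+u}.$$
The plan is pruned, so $\mathbb E\,\Delta(K(\lambda))\ge0$. Combining the three estimates,
$$\Lambda^u\psi\le\sum_Xw_X\Big(m_X^u-\big(1-(d-1)\kappa(u)\big)m_X^{1+u}\Big).$$

For $d\ge5$, the second term vanishes by (3). Lemma C.1(b) gives $\sum_Xw_Xm_X\le1$, and $u\le1$, so Jensen's inequality bounds the right side by $1$. For $d\le4$, each bracket is at most $m_X^u(1-m_X/8)\le8^{5/4}<14$. In both cases $\psi\le14\Lambda^{-u}$.

Lemma C.1(b), applied to $(\Lambda,2\Lambda]$ and then to $(2\Lambda,\infty]$, gives
$$\psi\ge\theta(K(2\Lambda))-\Lambda V(K(2\Lambda))\ge\tfrac12\theta(K(2\Lambda)).$$
By Lemma C.1(a), every $i\in\mathcal C\setminus K(2\Lambda)$ has $\theta_i\le2\Lambda D_i$. Hence every nonempty $K\subseteq\mathcal C$ satisfies
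$$\theta(K)\le28\Lambda^{-u}+2\Lambda D(K).$$
Taking $\Lambda=D(K)^{-1/(1+u)}$ proves the bound.

For tightness, take the game of Appendix B with all $h_j=0$. GenAI then changes nothing, and Lemma B.1 shows that the shares $\tau_j$ are optimal. The set $K$ of level-$1$ players has total share at least $\frac\beta{16}q^{-\beta L}$, while
$$D(K)=\frac{k(1+u)\omega_1}{G(\mathbf 1)}\le kq^{-L}.$$
Letting $L\to\infty$ rules out every larger exponent. ∎

### C.3 Raises

**Lemma C.2.** *In any plan, every $i\in\mathcal C$ satisfies $S_i^1((1+h_i)p_i)\ge(1-h_i)x_i$.*

*Proof.* Let $e=E_i^0(p_i)$ and $e'=E_i^1((1+h_i)p_i)$. If $e'\ge e$, then $s_i(e',1)\ge x_i$. Otherwise, put $\delta_g=s_i(e,g)-s_i(e',g)$. Since $e'$ is the largest best response with GenAI, and $e$ is a best response without it,
$$(1+h_i)p_i\delta_1<c_i(e)-c_i(e')\le p_i\delta_0\le p_i(\delta_1+\varepsilon_i).$$
Thus $h_i\delta_1<\varepsilon_i=h_i^2x_i$. This forces $h_i>0$ and $\delta_1<h_ix_i$. So $s_i(e',1)=s_i(e,1)-\delta_1\ge(1-h_i)x_i$. ∎

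**Lemma C.3.** *Fix a plan and $K\subseteq\mathcal C$ such that $R_i(K)>0$ and $h_i\le1/(2d)$ for all $i\in\mathcal C\setminus K$. For these players, let*
$$\zeta_i=\frac1{R_i(K)}\sum_{X\ni i,\ X\cap K=\emptyset}w_X\,h(X)\in[0,\tfrac12],$$
*and let $\zeta_i=0$ for the others. Then the raises in (4) are nonnegative, and*
$$r(\mathcal N)\le\big(1+3\max_i\zeta_i\big)B(K)+3\sum_i\theta_i\zeta_i.\tag{10}$$
*Every contract $\theta'\ge\theta+r$ satisfies*
$$f_1(\theta')\ge F(x)\Big(1-V(K)-\sum_{i\in\mathcal C\setminus K}D_ih_i\Big).\tag{11}$$

*Proof.* Let $i\in\mathcal C\setminus K$ and $\mu_i=\zeta_i-h_i\in[0,1/2]$. The inequality $\prod_j(1-h_j)\ge1-\sum_jh_j$ gives
$$\frac{x_i\partial_iF(z)}{F(x)}\ge R_i(K)(1-\mu_i)>0 .$$
Therefore
$$\theta_i+r_i\le\theta_i\frac{D_i}{R_i(K)}\cdot\frac{1+h_i}{1-\mu_i}\le\theta_i\frac{D_i}{R_i(K)}(1+3\zeta_i).$$
Summing gives (10). Also, $r\ge0$ because $z\le x$.

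We next check that $z_i\le S_i^1(\theta_i'\partial_iF(z))$ for every $i$. On $\mathcal C\setminus K$, the price is at least $(1+h_i)p_i$, so Lemma C.2 applies. On $K$, we have $z_i=0$. Outside $\mathcal C$, we have $z_i\le s_i(0,0)\le s_i(0,1)$. Lemma 2.2 now gives $f_1(\theta')\ge F(z)$, and the same product inequality gives (11). ∎

By (1), every plan also satisfies
$$\sum_{i\in\mathcal C}D_ih_i^2=\sum_{i\in\mathcal C}\frac{\varepsilon_i\partial_iF(x)}{F(x)}\le dt,\qquad\text{where } t=\frac\varepsilon{F(x)}.\tag{12}$$

**Proof of Theorem 4.3.** The claim is trivial if $f_0(\theta)=0$. Otherwise, Step 2 ends after at most $N$ removals. By Lemma 4.1, it produces a pruned plan whose value is at least the original utility. Rename this plan $(\theta,x)$. If $F(x)\le\varepsilon$, the loss is at most $\varepsilon\le\varphi_d(\varepsilon)$. So assume $t<1$, and write $u=u_d$ and $\beta=\beta_d$.

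**Step 1: The cascade is small.** By (12), $V(K_0)\le D(K_0)\le4d^3t=v$. Let $\lambda=60dv^{\beta-1}$ and $K=K(\lambda)$. Lemma C.1(b), Theorem 4.2 and $D(K)\le dV(K)$ give
$$\lambda(V(K)-v)\le\theta(K)\le30d\,V(K)^\beta .$$
The ratio $y=V(K)/v$ thus satisfies $2(y-1)\le y^\beta$, which forces $y\le2$. By (9),
$$V(K)\le8d^3t,\qquad B(K)\le120d^2v^\beta=O(t^\beta)=O(\varphi_d(t)).$$
Since $K\supseteq K_0$, Lemma C.3 applies to $K$.

**Step 2: The remaining disturbance is small.** By the Jensen and Cauchy–Schwarz inequalities,
$$R_i(K)\zeta_i^2\le d\sum_{X\ni i}w_X\sum_{j\in X}h_j^2 .$$
By (12), the sum over $i\in\mathcal C\setminus K$ is at most $d^3t$. In addition,
$$\sum_{i\in\mathcal C\setminus K}(D_i-R_i(K))\zeta_i^2\le\frac{dV(K)}4\le2d^4t .$$
Together, these give $\sum_{i\in\mathcal C}D_i\zeta_i^2\le3d^4t$.

**Step 3: The raises are small.** Let $Q(y)=D(\{i:\zeta_i>y\})$. Step 2 gives $\int_0^1yQ(y)\,dy=O(t)$. Using $\theta(\mathcal N)\le1$, Theorem 4.2, and Hölder's inequality with $\beta/(1-\beta)=u$,
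$$\begin{aligned}\sum_i\theta_i\zeta_i=\int_0^1\theta(\{i:\zeta_i>y\})\,dy&\le\sqrt t+30\int_{\sqrt t}^1Q(y)^\beta\,dy\\&\le\sqrt t+30\Big(\int_0^1yQ(y)\,dy\Big)^{\beta}\Big(\int_{\sqrt t}^1y^{-u}\,dy\Big)^{1-\beta}.\end{aligned}$$
The last integral produces the three regimes.

- For $d\le4$, it is at most $4t^{-1/8}$, and the bound is $O(t^{5/9-1/18})=O(\sqrt t)$.
- For $d=5$, it equals $\frac12\ln(1/t)$, and the bound is $O(\sqrt{t\ln(\mathrm e/t)})$.
- For $d\ge6$, it is at most $1/(1-u)$, and the bound is $O(t^\beta)$.

By (10), $r(\mathcal N)=O(\varphi_d(t))$. The function $\varphi_d(y)/y$ is nonincreasing and $t\ge\varepsilon$, so $F(x)\varphi_d(t)\le\varphi_d(\varepsilon)$. Hence
$$F(x)\,r(\mathcal N)=O(\varphi_d(\varepsilon)).$$

**Step 4: Principal's utility.** If $\theta+r$ is not a contract, the plan's value is below $F(x)r(\mathcal N)$. The guarantee then holds because $W_1\ge0$.

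Otherwise, Cauchy–Schwarz and (12) give $\sum_iD_ih_i\le d\sqrt t$. By (11),
$$f_1(\theta+r)\ge F(x)\big(1-8d^3t-d\sqrt t\big)\ge F(x)-9d^3\sqrt\varepsilon .$$
Consequently,
$$W_1(\theta+r)\ge(1-\theta(\mathcal N))F(x)-F(x)r(\mathcal N)-9d^3\sqrt\varepsilon .$$
This proves the first assertion for a sufficiently large $C_d$.

Finally, suppose the input is optimal and has utility above $C_d\varphi_d(\varepsilon)$. By Lemma 4.1, the first two steps of the algorithm leave it unchanged. Its value exceeds both $\varepsilon$ and $F(x)r(\mathcal N)$, so the algorithm returns $\theta+r\ge\theta$. The bound on $f_1$ was shown above. ∎

## D Proofs Omitted From Section 5

**Proof of Theorem 5.1.** Let $M=\ln(1/\varepsilon)$, and assume that $\varepsilon$ is sufficiently small.

**Upper bound.** If $f_0(\theta)\le M^{-2}$, keeping $\theta$ loses at most $M^{-2}$. Otherwise, take the induced plan and peel from $K_0=\{i:h_i>M^{-2}\}$. By (12), $V(K_0)\le d\varepsilon M^6$.

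Let $\Lambda=1/(\varepsilon M^7)$ and $m_X=\min\{\lambda_X,\Lambda\}$. Lemma C.1(b) gives
$$\sum_Xw_Xm_X\le\Lambda V(K_0)+1\le1+d/M .$$
Draw $\ln\lambda$ uniformly from $[2\ln M,\ln\Lambda]$, an interval of length $M-9\ln M$. For $\lambda_i<m_X$, we have $\lambda_i\ln(m_X/\lambda_i)\le m_X/\mathrm e$. Thus (9) gives
$$\mathbb E\,B(K(\lambda))\le\frac{(d-1)(1+d/M)}{\mathrm e\,(M-9\ln M)}.$$
Fix a $\lambda$ for which $K=K(\lambda)$ meets this bound. By Lemma C.1(b), $V(K)\le V(K_0)+1/\lambda=O(M^{-2})$.

Outside $K$ we have $h_i\le M^{-2}$, so Lemma C.3 applies with $\zeta_i\le dM^{-2}$. It yields
$$r(\mathcal N)\le(1+o(1))\frac{d-1}{\mathrm eM}.$$
Add $r$ to the original shares, which are at least those of the plan. If the result is a contract, (11) bounds the loss by $r(\mathcal N)+O(M^{-2})$. If it is not, then $W_0(\theta)\le r(\mathcal N)$, and we keep $\theta$.

**Lower bound: the instance.** Let $k=d-1$, $u=\mathrm e/k$, $\delta=M^{-1/4}$ and $L=\lceil\ln(1/(\varepsilon\delta))\rceil=(1+o(1))M$. Use the players and tasks of the tree in Appendix B, and add a player $0$ to the level-$1$ task.

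Give level-$j$ tasks the weight $\omega_j=Ak^{1-j}\mathrm e^{j-L-1}$, so that $\omega_{j+1}=u\omega_j$. Let $G$ be the resulting polynomial, with no constant term. Choose $A$ so that $G(\mathbf 1)=1-\delta$. Then $A\in[1/2,1]$.

Player $0$ has $s_0(e,0)=\varepsilon e$ and $s_0(e,1)=\varepsilon(\delta+(1-\delta)e)$. Every other player has $s_i(e,g)=e$. Put $y_0=s_0/\varepsilon$ and $y_i=s_i$ otherwise, and let $F(s)=G(y)$. This GenAI is $\varepsilon$-weak, the degree is $d$, and $F(\mathbf 1)\le1-\delta+\omega_1/\varepsilon\le1$.

Let $\theta_0=\delta$, and let $\theta_i=(1-2\delta)k^{-j}/L$ at level $j$. The costs are $c_i(e)=\theta_i\partial_iG(\mathbf 1)\,e$. Full effort is an equilibrium without GenAI, so $W_0(\theta)=\delta(1-\delta)$.

The full coalition is optimal for these shares. Indeed, anyone who shares a task with a player having $y_i<1$ strictly prefers zero effort. Excluding any player therefore drives the whole tree to zero.

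**Lower bound: the loss.** Let $\theta+r$ be a contract with $r\ge0$, and let $y$ be its equilibrium with GenAI. The loss is
$$\delta\big(1-\delta-G(y)\big)+r(\mathcal N)\,G(y).$$
If $G(y)\le1-2\delta$, this is at least $\delta^2=M^{-1/2}$, which exceeds the claimed bound. So assume $G(y)>1-2\delta$. The loss is then at least $(1-2\delta)r(\mathcal N)$.

If player $0$ exerts positive effort, then $(\theta_0+r_0)(1-\delta)\ge\theta_0$. This gives $r_0\ge\delta^2$, which again suffices.

Otherwise $y_0=\delta$. Call a tree player a *frontier player* if $y_i>0$ and all her ancestors in the tree contribute zero. The upper task of a frontier player contains either player $0$ or a parent who contributes zero. At level $j$, she therefore has $\partial_iG(y)\le(\delta+u)\omega_j$. Since she exerts positive effort,
$$r_i\ge\theta_i\Big(\frac{1+u}{\delta+u}-1\Big)=\frac{(1-2\delta)(1-\delta)}{(u+\delta)L}\,k^{-j}.$$

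The singleton tasks have total weight $A\ge1/2$, and less than $\delta$ of the output is lost. So at least a $1-2\delta$ fraction of the leaves have $y_i>0$. Each such leaf lies in the subtree of a frontier player, and a subtree rooted at level $j$ contains a $k^{-j}$ fraction of the leaves. Summing over the frontier players gives
$$r(\mathcal N)\ge\frac{(1-2\delta)^2(1-\delta)}{(u+\delta)L}=(1-o(1))\frac{d-1}{\mathrm eM}.\qquad∎$$
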